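# When Is There Nothing to Choose? Functional Dependencies and Optimality Criteria in Logic-Based Entity Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The entity resolution system ASPen⁺ offers seven criteria for choosing among the solutions of a LACE⁺ specification. Three maximize merges or their support, and four minimize missed merges or rule violations. The known tractable setting excludes functional dependencies (FDs), although these are the constraints used in the system's experiments. We ask which sets of FDs can force a choice at all.

We consider sorted databases without dangling references, and *regular* specifications. These allow arbitrary well-typed soft rules, restrict hard rules, and pair each FD that determines a value with a local merge rule. In this setting we classify the data complexity of recognizing optimal solutions for every set of FDs with nonempty left-hand sides. If the set is *anchored*, an easily tested condition, every solvable instance has a greatest solution, and all three maximization criteria are tractable. Otherwise, all three are coNP-complete for some rule set using auxiliary relations. The four minimization criteria are coNP-complete in this sense for every nontrivial set of FDs. We also show that, without the pairing condition, local merges are harder than global ones under a single key, unless P = NP.

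## 1 Introduction

Entity resolution (ER) asks which constants of a database denote the same thing. In the LACE framework (Bienvenu, Cima, and Gutiérrez-Basulto 2022), rules propose merges, merges enable further rule applications, and denial constraints reject some of the outcomes. LACE⁺ (Bienvenu et al. 2023) adds *local* merges of individual value cells to the *global* merges of objects. A specification may have many solutions, so the ASPen⁺ system (Xiang et al. 2025) provides seven optimality criteria for selecting among them.

Xiang et al. prove that recognizing an optimal solution is coNP-complete under each criterion. When constraints contain no inequalities, the criteria based on set inclusion become tractable, while those based on cardinality stay hard. Their experiments, however, use FDs, which need inequalities, and the results suggest a different dividing line. On their Pokémon dataset, each maximization criterion has exactly one optimal solution, whereas three minimization criteria reach the enumeration limit of fifty (their Tables 2 and 3).

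We therefore ask *which sets of FDs can force a choice between merges, and which criteria become easy when no choice is forced*. We answer this for the sorted databases and regular specifications defined below, a setting that covers the running example of Xiang et al. The table shows the data complexity of recognizing optimal solutions.

| Constraints | maxES | maxEC, maxSC | minAS, minVS | minAC, minVC |
|---|---|---|---|---|
| No inequalities (Xiang et al.) | P | coNP-c | P | coNP-c |
| Any nonempty anchored set of FDs | **P** | **P** | **coNP-c** | **coNP-c** |
| Any non-anchored set of FDs | **coNP-c** | **coNP-c** | **coNP-c** | **coNP-c** |

In the last two rows, "P" holds for every regular specification with the given FDs. Hardness holds for some regular specification with those FDs, which may use auxiliary relations.

Our contributions are:

1. An exact characterization of the FD sets for which regular specifications never have two maximal solutions, with a polynomial algorithm for the maximal solution (Theorems 1 and 2).
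2. A separation of maximization from minimization. With one table, one soft rule and one FD, certain merges are in P under maxES but $\Pi_2^p$-complete under minAS (Theorem 3).
3. A complexity separation of local from global merges under a single key (Theorem 4). For unrestricted specifications, adding local merges leaves data complexity unchanged (Bienvenu et al. 2023).

**Related Work.** Hardness for particular specifications goes back to the original LACE paper. Our lower bounds apply to each prescribed FD set and to all seven criteria. Unique outcomes are known for Swoosh (Benjelloun et al. 2009) and for the chase-based frameworks of Fagin et al. (2023) and Scafoglieri (2026). There, no constraint can veto a merge. The closest question is that of Kejriwal and Tang (2027), who characterize the inputs on which Swoosh has a unique outcome when each entity holds at most one record per source. We borrow their word *fork* for our obstruction.

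FD dichotomies are known for optimal repairs (Livshits, Kimelfeld, and Roy 2020; Kimelfeld and Livshits 2026), where changes need no derivation from rules. Our algorithm adapts partition refinement for common connected sets of graphs (Habib, Paul, and Raffinot 2004) to recursive rules and local merges. The counting argument for cyclic references comes from finite implication of functional and inclusion dependencies (Cosmadakis, Kanellakis, and Vardi 1990).

## 2 Preliminaries

**Databases.** Each column of a relation holds either *objects* or *values*, and each tuple has a unique tuple identifier (tid). Every object column has a *sort*. Every sort $s$ has an *identifier column* $\mathit{id}_s$ of sort $s$ in a relation $R_s$, and different sorts have different relations $R_s$. The remaining object columns are *references*.

Throughout, we assume that each object of a database occurs in columns of a single sort $s$, and that it occurs in $\mathit{id}_s$. Databases need not satisfy any FD. An *extension* of a schema adds sorts and relations.

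The *items* of a database are its objects and its value cells. The *type* of an object is its sort, and that of a cell is its column. The *$A$-item* of a tuple is its object or cell in column $A$.

**States and Queries.** A *state* $S$ is an equivalence relation on items that relates only items of the same type. It corresponds to $E\cup V$ in the notation of Xiang et al. Related items are *merged*. We write $\bot$ for the identity state and $S+P$ for the least state containing $S$ and the pairs $P$.

In a state, an object stands for its class, and a cell stands for the set of values in the cells of its class. Conjunctive queries are evaluated on these sets as in LACE⁺:

- the sets at all occurrences of a variable must have a nonempty intersection;
- a constant must belong to the set at its position;
- a similarity atom must hold for some members of the relevant intersections.

Similarity predicates are decidable in polynomial time. Two tuples of a relation *agree* on $A$ if their sets at $A$ intersect. For objects, this means that their $A$-items are merged. For values it is weaker, and it need not be transitive.

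**Constraints.** An FD $X\to B$ consists of a nonempty set $X$ of columns of a relation and a column $B\notin X$ of that relation. A state satisfies it if tuples that agree on all of $X$ agree on $B$. This is the LACE⁺ semantics of the corresponding denial constraint. We call $\Delta$-*closed* the sets of columns that contain $B$ whenever they contain $X$, for all $X\to B\in\Delta$.

## 3 LACE⁺ Entity Resolution Framework

### 3.1 ER Specifications and Solutions

A *specification* consists of hard rules ($\Rightarrow$), soft rules ($\dashrightarrow$) and, in this paper, a set $\Delta$ of FDs. Rule bodies are conjunctive queries. A head $\mathsf{EqO}(x,y)$ proposes a pair of objects. A head $\mathsf{EqV}(\langle x_t,A\rangle,\langle y_t,A\rangle)$ proposes the $A$-cells of the tuples with tids $x_t,y_t$. We assume throughout that rules are *well typed*: each rule merges items of a single type. We omit tids from atoms when they are not needed.

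A pair is *active* in $S$ for a rule if the rule proposes it in $S$. A state *satisfies* a rule if it contains all pairs active for that rule. Active pairs are computable in polynomial time and remain active in larger states (Xiang et al. 2025, Lemmas 1 and 2).

A *candidate* is a state obtained from $\bot$ by repeatedly adding a pair that is active in the state reached so far. A *solution* is a candidate that satisfies $\Delta$ and the hard rules.

### 3.2 Optimality Criteria for ER Solutions

Consider all $(p,r)$ such that $p$ is active in $S$ for rule $r$. Those with $p\in S$ form $\mathrm{supp}(S)$, and the others form $\mathrm{viol}(S)$. Let $\mathrm{abs}(S)=\{p\mid (p,r)\in\mathrm{viol}(S)\}$.

- The *maximization criteria* are maxES and maxEC, which maximize $S$, and maxSC, which maximizes $\mathrm{supp}(S)$.
- The *minimization criteria* are minAS and minAC, which minimize $\mathrm{abs}(S)$, and minVS and minVC, which minimize $\mathrm{viol}(S)$.

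A final S means comparison by inclusion, and a final C comparison by cardinality.

*Recognition* asks whether a given state is an optimal solution. *Certain merge* asks whether a solution exists and a given pair belongs to all optimal solutions. All complexity statements concern data complexity.

## 4 Optimal Solutions under Functional Dependencies

### 4.1 Regular Specifications and Anchored FDs

**Definition 1.** A specification is *regular* if the following hold on all databases.

- **(R1)** Every FD $X\to B$ with $B$ a value column is *backed*: whenever two tuples agree on $X\cup\{B\}$ in a state, the pair of their $B$-cells is active.
- **(R2)** Every hard rule is static or passive. It is *static* if it is satisfied by every candidate containing the pairs it proposes in $\bot$. It is *passive* if no column of the type it merges occurs on the left of an FD.

Soft rules may be recursive. A rule whose joins, constants and similarity atoms involve only types that are never merged is static.

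**Example 1.** Figure 1 of Xiang et al. has the FD $\mathit{aid}\to\mathit{name}$ and a single hard rule, which merges similar names of the same author. This rule is passive, and it backs the FD when similarity is reflexive. The specification is then regular.

The *identification graph* of $\Delta$ has the sorts as vertices. It has an edge $s\to u$ for each reference $A$ of sort $s$ in $R_u$ such that $\Delta$ implies $A\to\mathit{id}_u$. Such a reference is *identifying*. It is *cyclic* if its edge lies on a directed cycle, possibly a loop. All references that are not cyclic are *ordinary*.

Let $\Delta^*$ extend $\Delta$ with $\mathit{id}_u\to A$ for each cyclic reference $A$ of each $R_u$. Let $A^+$ be the least $\Delta^*$-closed set containing $A$.

**Definition 2.** An *anchor* is a value column, an identifier column or a cyclic reference. The set $\Delta$ is *anchored* if, for every $X\to B\in\Delta$, some anchor $A\in X$ has $B\in A^+$.

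This condition can be tested in polynomial time, and it is unaffected by extending the schema. Any set of FDs whose left-hand sides are single identifier or value columns is anchored. On its own, a composite key such as $\mathit{artist},\mathit{title}\to\mathit{rid}$ is not anchored. Neither is an FD from a reference in a relation without an identifier column.

### 4.2 Maximization Criteria

**Theorem 1.** *Fix a regular specification whose FDs are anchored. Every database that has a solution has a greatest one, which is the only optimal solution under maxES, maxEC and maxSC. In polynomial time, one can compute it or determine that there is no solution.*

*Proof sketch.* Start from the coarsest state as an upper bound. Derive merges from $\bot$, refusing any pair whose dependent items are separated by the bound, and repeat with the result as the new bound. Backing shows that no solution is lost. Anchoring shows that transitivity creates no new violations. ∎

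In particular, recognition and certain merge are in P under these criteria. Full proofs of all results are in Appendix A.

**Example 2.** Take tuples $\mathit{Place}(p_i,n_i,c_i)$ for $1\le i\le5$, with distinct constants, and the FD $\mathit{pid}\to\mathit{coordinate}$. A soft rule merges places with similar names. A hard rule merges similar coordinates of the same place. Similarity is the reflexive and symmetric closure of
$$n_i\approx n_{i+1}\ \ (i<5),\qquad c_3\approx c_1,\qquad c_1\approx c_4,\qquad c_4\approx c_2 .$$
A class of places must be connected by both name and coordinate similarity. So there are two solutions: $\bot$, and the one merging $p_1,\dots,p_4$ and their coordinates. Applying all rules violates the FD. So does adding any single soft merge to $\bot$ and then applying hard rules, which is the known maximality test for constraints without inequalities.

**Theorem 2.** *For every non-anchored $\Delta$, there is a regular specification with FDs $\Delta$, over an extension of the schema, such that some database has at least two maximal solutions and recognition is coNP-complete under maxES, maxEC and maxSC.*

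*Proof sketch.* We construct two states that satisfy $\Delta$ but whose join does not. Copies of them encode truth values. Another gadget permits a first merge only if the chosen values eventually satisfy a given formula. ∎

### 4.3 Minimization Criteria

A merge can activate pairs that no solution contains, and the minimization criteria charge for these pairs. They may therefore face a hard choice even when a greatest solution exists.

Let $\Sigma_1$ be the following specification. It has one sort and one relation $\mathit{Gate}(\mathit{id},\mathit{left},\mathit{right},\mathit{tag},\mathit{code})$, whose only value column is $\mathit{tag}$. Its only FD is $\mathit{id}\to\mathit{code}$, and its only rule is
$$\mathit{Gate}(x,l,r,w,c)\wedge\mathit{Gate}(y,l,r,w,c')\dashrightarrow\mathsf{EqO}(x,y).$$
Theorem 1 applies to $\Sigma_1$.

**Theorem 3.** *For every nonempty $\Delta$, there is a regular specification with FDs $\Delta$, over an extension of the schema, for which:*

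1. *recognition is coNP-complete under all four minimization criteria;*
2. *certain merge is $\Pi_2^p$-complete under minAS and minVS;*
3. *certain merge is $\Theta_2^p$-complete under minAC and minVC.*

*The same statements hold for $\Sigma_1$.*

*Proof sketch.* Merging both literals of a variable activates a pair that can never be merged. Avoiding such pairs amounts to choosing a consistent assignment, or an independent set in a graph. ∎

### 4.4 Local Merges and Hard Rules

Neither part of Definition 1 can be dropped from Theorem 1.

**Theorem 4.** *Consider $\mathit{Author}(\mathit{aid},\mathit{name})$ with identifier column $\mathit{aid}$ and the single FD $\mathit{aid}\to\mathit{name}$. Allow only soft rules, over any extension of the schema.*

1. *If names are objects, and so are merged globally, recognition under the maximization criteria is in P for every rule set.*
2. *If names are values, and so are merged locally, there is a rule set for which recognition is coNP-complete under all three maximization criteria. It falls into P on adding*
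$$\mathit{Author}(x_t,a,n)\wedge\mathit{Author}(y_t,a,n)\dashrightarrow\mathsf{EqV}(\langle x_t,\mathit{name}\rangle,\langle y_t,\mathit{name}\rangle).$$

The added rule only merges cells that already agree. It matters because merging is transitive and agreement is not.

**Proposition 1.** *For every nonempty $\Delta$, there is a specification with FDs $\Delta$, over an extension of the schema, that is regular except for one hard rule and has coNP-complete recognition under all three maximization criteria.*

## 5 Conclusions

For regular specifications over sorted databases without dangling references, the anchored FD sets are exactly those that never force a choice between merges. Under nonempty anchored sets, tractability depends on whether a criterion maximizes or minimizes. Comparing by inclusion or by cardinality makes no difference to recognition.

We have not checked whether the ASPen⁺ benchmark programs are regular, so we do not claim to explain their measurements. Theorem 1 nevertheless gives a bound for any well-typed specification. Make its hard rules soft, keep an anchored subset of its FDs, and add backing rules. Every original solution remains a solution, so the greatest solution of this relaxation contains every possible merge. Evaluating that bound experimentally is left for future work.

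## A Proofs of Section 4

We use two general facts. First, recognition is in coNP for every criterion (Xiang et al. 2025, Theorem 1). Second, if $S\subsetneq S'$ are solutions, then $S'$ is strictly better under all maximization criteria. Indeed, $\mathrm{supp}(S)\subseteq\mathrm{supp}(S')$ by monotonicity, and some pair used to derive $S'$ lies outside $S$.

### A.1 Greatest Solutions

**Lemma 1.** *Let $A$ be an identifier or value column, and let $t,t'$ agree on $A$ in $\bot+P$. Then some sequence of tuples leads from $t$ to $t'$ in which neighbours either hold the same constant at $A$ or have $A$-items that form, in some order, a pair of $P$.*

*Proof.* For an identifier column, a path of pairs from $P$ joins the two objects. All objects on it have the sort of $A$, so each occurs in $A$. For a value column, a value common to the two sets occurs in a cell joined by $P$ to the cell of $t$, and in one joined to the cell of $t'$. These paths stay within column $A$. ∎

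Call a reference *onto* in a state if it meets every class of its sort.

**Lemma 2.** *(a) If $S$ satisfies $\Delta$, then it satisfies $\Delta^*$, and every cyclic reference is onto.*

*(b) Suppose that every cyclic reference $A$, say of $R_u$, is onto in $S$ and that $S$ satisfies each $\mathit{id}_u\to A$. Then $S$ satisfies each $A\to\mathit{id}_u$.*

*Proof.* Let $n_s$ be the number of classes of sort $s$, and let $A$ give a cyclic edge $s\to u$.

(a) The columns on which two tuples agree form a $\Delta$-closed set, so $S$ satisfies $A\to\mathit{id}_u$. The classes met by $A$ therefore map onto the classes of sort $u$, and $n_u\le n_s$. Around a cycle, all these inequalities are equalities. Hence $A$ is onto and the map is a bijection.

(b) Now the classes of sort $u$ map onto those of sort $s$, so $n_u\ge n_s$. Equality again follows, and the map is a bijection. ∎

**Proof of Theorem 1.** Let $\Delta_1$ consist of all FDs $A\to B$ with $A$ an identifier or value column and $B\in A^+\setminus\{A\}$. Call a state *tight* if, for each $A\to B\in\Delta_1$, tuples that agree on $A$ have *merged* $B$-items.

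**Claim 1.** *Every solution $S$ is contained in a tight candidate.*

By Lemma 2(a), $S$ satisfies $\Delta^*$ and hence $\Delta_1$. Suppose that $A\to B\in\Delta_1$, that $B$ is a value column, and that $t,t'$ agree on $A$ in $S$. They then agree on all of $A^+$. A value column can enter $A^+\setminus\{A\}$ only through some $X\to B\in\Delta$ with $X\subseteq A^+$. By (R1), the pair of their $B$-cells is active. Adding all such pairs to $S$ gives a candidate $S'$.

For every $A\to B\in\Delta_1$, tuples that agree on $A$ *in $S$* now have merged $B$-items in $S'$. Suppose that $t,t'$ agree on $A$ in $S'$. Apply Lemma 1 to the pairs of $S$ together with the added pairs. Each added pair joins cells whose value sets already intersected in $S$, so neighbours in the sequence agree on $A$ in $S$. Their $B$-items are thus merged in $S'$, and by transitivity so are those of $t,t'$. This proves the claim.

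**The algorithm.** A state $U$ *allows* a pair $(e,e')$ if, for each $A\to B\in\Delta_1$, any two tuples with $A$-items $e$ and $e'$ have their $B$-items merged in $U$. Obtain $\Phi(U)$ from $\bot$ by adding active pairs allowed by $U$ for as long as possible.

By monotonicity, $\Phi(U)$ does not depend on the order of additions, and $\Phi$ is monotone. Start from the coarsest state and iterate $\Phi$. The states decrease, and each strict decrease adds a class. After linearly many rounds we reach a candidate $G=\Phi(G)$. Return $G$ if it is a solution, and report that there is no solution otherwise. This takes polynomial time.

**Claim 2.** *$G$ contains every tight candidate. If there is a tight candidate, then $G$ is tight.*

Let $T\subseteq U$ be a tight candidate. Every pair of $T$ is allowed by $U$, so induction on the derivation of $T$ gives $T\subseteq\Phi(U)$. Hence $T\subseteq G$.

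Now let $A\to B\in\Delta_1$, and let $t,t'$ agree on $A$ in $G$. Apply Lemma 1 to the pairs added when computing $\Phi(G)$. Neighbours with the same constant at $A$ have merged $B$-items in $T$, hence in $G$. For the other neighbours this holds because their pair is allowed by $G$. Transitivity proves the claim.

**Claim 3.** *If there is a solution $S$, then $G$ is a solution.*

By Claims 1 and 2, $G$ is tight and contains $S$. So $G$ satisfies $\Delta_1$, including $\mathit{id}_u\to A$ for each cyclic $A$ of $R_u$. Cyclic references are onto in $S$, and therefore in $G$. By Lemma 2(b), $G$ satisfies $A\to\mathit{id}_u$ for these references. Thus agreement in $G$ on any anchor $A$ implies agreement on $A^+$. Since $\Delta$ is anchored, $G$ satisfies $\Delta$.

The pairs that a hard rule proposes in $\bot$ belong to $S$, so $G$ satisfies all static hard rules.

Consider a passive rule merging type $\tau$. No left-hand side in $\Delta^*$ contains a column of type $\tau$. Otherwise that column would be $\mathit{id}_\tau$, with $\tau$ on a cycle. An edge leaving $\tau$ would then give a reference of sort $\tau$ that is the left-hand side of an FD in $\Delta$, contrary to passivity. Hence no left-hand side in $\Delta_1$ has type $\tau$ either. If the rule proposes $p$ in $G$, then $G+\{p\}$ is therefore a tight candidate, and $p\in G$ by Claim 2. This proves the claim.

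Whenever a solution exists, $G$ is thus the greatest one. It is strictly better than every other solution under all maximization criteria. ∎

### A.2 Gadgets

A database is *plain* if no value occurs twice in a column. In a plain database, two tuples agree on $A$ exactly when their $A$-items are merged. Copies of gadgets always use fresh constants. As left-hand sides are nonempty, FDs can be checked separately on copies between which nothing is merged.

We add a new sort with a unary identifier relation. A *flag* is a pair of fresh objects of this sort, and $\top$ is a reflexive pair of this sort. A *wire* $p,q\rhd r$ consists of three pairs of items, each pair of a single type, with *premises* $p,q$ and *conclusion* $r$. Omitted premises are $\top$.

**Lemma 3.** *For every $\Delta$ there is a regular specification $\Sigma_\Delta$ with FDs $\Delta$, over an extension of the schema, with the following property. Given a plain database, flags, a set of initial pairs and a set of wires, one can add facts in polynomial time so that, in every candidate:*

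- *the hard rules propose exactly the initial pairs;*
- *one soft rule per triple of types proposes exactly the conclusions of those wires of these types whose premises are merged;*
- *the remaining rules propose only pairs that are already merged.*

*Here proposing $(e,e')$ means proposing all pairs from the class of $e$ to the class of $e'$.*

*Proof.* Name an object by itself and a cell by its value. For each triple of types, store the wires in a new six-column relation $W$. Its rule has the body atom $W(x_1,x_1',x_2,x_2',y,y')$, completed as follows.

- For an object premise, identify $x_i$ with $x_i'$.
- For a premise in value column $A$ of $R$, add two $R$-atoms with the same tid variable, holding $x_i$ and $x_i'$ at $A$. They test whether one cell's set contains both values, that is, whether the named cells are merged.
- For an object conclusion, use the head $\mathsf{EqO}(y,y')$.
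- For a conclusion in value column $A$ of $R$, add $R$-atoms with tids $x_t,y_t$, holding $y,y'$ at $A$, and merge their $A$-cells.

All other positions hold fresh variables.

Initial pairs are stored in binary relations, with hard rules built in the same way but without premises. No rule merges cells of the new relations. So on any database, each pair proposed by such a hard rule in a candidate has its endpoints merged with those of a pair proposed in $\bot$. These rules are therefore static.

Finally, back each FD $X\to B$ into a value column by a soft rule whose two atoms share variables on $X\cup\{B\}$. On plain databases, it proposes only merged pairs. ∎

**Lemma 4.** *If $\Delta\ne\emptyset$, there are a plain database $H$, a state $P_0$ and pairs $p_1,\dots,p_m$, with $m\ge2$, such that $P_i=P_0+\{p_1,\dots,p_i\}$ satisfies $\Delta$ exactly for $i\in\{0,m\}$. The $2m$ endpoints are distinct and form singleton classes of $P_0$.*

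*Proof.* Let $k$ be the largest arity. Give each relation one tuple for each $j\in\mathbb Z_k$. Its $i$th entry is the object $(s,j+i)$ if column $i$ has sort $s$, and a fresh value otherwise. Distinct tuples agree nowhere, and the items within a tuple are distinct. Let $H$ consist of two copies of this database.

Choose $X\to B\in\Delta$ and a tuple $t$ of its relation. Merge the items with their twins one at a time, beginning with the $X$-items of $t$. The first and last states satisfy $\Delta$, since tuples agree everywhere or nowhere. The state reached after the $X$-items violates $X\to B$. Take a maximal interval of violating states together with its two neighbours. ∎

A *chain with guard $q$* is a fresh copy of $H$ with initial pairs $P_0$ and wires
$$p_i\rhd p_{i+1}\quad(1\le i\le m-2),\qquad p_{m-1},q\rhd p_m .$$
Its *entry* is $p_1$. No other wire will conclude any pair of the chain except its entry.

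In a solution, a chain is in state $P_0$ or $P_m$. In state $P_0$, none of $p_2,\dots,p_m$ is active. State $P_m$ requires the guard to be merged, and it can be reached once the entry and the guard are merged.

**Lemma 5.** *There is a database $K$ satisfying $\Delta$ in which every ordinary reference $A$ omits some object $k_A$ of its sort.*

*Proof.* Let $k$ be the largest arity, and let $L$ exceed the number of sorts. Put $\rho(s)=kL+r(s)$, where $r(s)$ counts the sorts reachable from $s$ in the identification graph, including $s$. Along an edge $s\to u$ we have $\rho(s)\ge\rho(u)$, strictly unless the edge is on a cycle. Give sort $s$ exactly $2^{\rho(s)}$ objects.

We build $R_u$ as the standard product of two-row tables. List $\Delta$-closed sets $Y_1,\dots,Y_{\rho(u)}$ by taking $L$ copies of the $\Delta$-closure of each non-identifying reference of $R_u$, and padding with $\emptyset$. None of these sets contains $\mathit{id}_u$ or an identifying reference.

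There is one row for each $z\in\{0,1\}^{\rho(u)}$. Its entry in column $C$ is the restriction of $z$ to $\{j\mid C\notin Y_j\}$. Two distinct rows agree exactly on an intersection of sets $Y_j$, which is closed. So $\Delta$ holds.

Column $\mathit{id}_u$ has $2^{\rho(u)}$ different entries. An identifying reference of sort $s$ has $2^{\rho(u)}\le2^{\rho(s)}$ entries, with strict inequality if it is ordinary. Any other reference of sort $s$ has at most $2^{\rho(u)-L}<2^{\rho(s)}$ entries. Rename the entries of each column injectively into objects of its sort, or into values. Leave the relations without an identifier column empty. ∎

A *fork* is a database with a state $F_0$ and sets of pairs $Q_1,Q_2$ such that $F_0$, $F_0+Q_1$ and $F_0+Q_2$ satisfy $\Delta$, but $F_0+(Q_1\cup Q_2)$ does not.

**Lemma 6.** *Every non-anchored $\Delta$ has a plain fork.*

*Proof.* Let $X\to B$, on relation $R$, violate Definition 2. In each copy of $K$ used below, give every cell a fresh value, and let $F_0$ merge the cells of each column that held equal values. This makes the copy plain and preserves agreement.

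If $R=R_u$, let $\mathcal C$ be the strongly connected component of $u$, and let $Z$ consist of $\mathit{id}_u$ and the cyclic references of $R$. If $R$ has no identifier column, let both sets be empty.

Create an object $e_s$ for each $s\in\mathcal C$. Create one *core tuple* $t$ in $R$, and one in each other $R_s$ with $s\in\mathcal C$. Fill the core tuples as follows:

- identifier columns and cyclic references hold the object $e_s$ of their sort, which lies in $\mathcal C$;
- each ordinary reference $A$ holds the object $k_A$ of its own private copy of $K$;
- value columns hold fresh values.

Partition the items into *parts*. An ordinary reference of $R$ owns its copy of $K$. A value column of $R$ owns its cell of $t$. The set $Z$ owns all remaining items. Every tuple other than $t$ lies within one part.

Take two copies of this database, and let $t'$ be the twin of $t$. Let $Y$ be a set of columns of $R$ that contains $Z$ or is disjoint from it. Every $\Delta^*$-closed set has this form. For sets of this form, being $\Delta$-closed and being $\Delta^*$-closed are equivalent, so we just say *closed*.

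Let $Q_Y$ pair each item owned by $Y$ with its twin. In $F_0+Q_Y$:

- $t$ and $t'$ agree exactly on $Y$;
- any other core tuple agrees with its twin everywhere or nowhere;
- a core tuple agrees nowhere with a tuple from a copy of $K$, by the choice of $k_A$;
- two tuples from copies of $K$ agree nowhere, or exactly where their originals do.

Hence $F_0+Q_Y$ satisfies $\Delta$ if and only if $Y$ is closed.

*Case 1: no $A\in X$ has $B\in A^+$.* Then $\bigcup_{A\in X}A^+$ contains $X$ but not $B$, so it is not closed. Adding the sets $A^+$ one at a time yields closed sets $Y_1,Y_2$ whose union is not closed. Take $Q_i=Q_{Y_i}$.

*Case 2: some $A\in X$ has $B\in A^+$.* Then $A$ is an ordinary reference, and $\{A\}$ is not closed. Add one more copy of $K$. Let $Q_1$ pair it, item by item, with the part of $A$ belonging to $t$, and let $Q_2$ do the same for $t'$. Under either set alone, core tuples agree with no other tuple, so $\Delta$ holds. Under both, $t$ and $t'$ agree exactly on $\{A\}$, which violates $\Delta$. ∎

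### A.3 Lower Bounds for Maximization

**Proof of Theorem 2.** Use $\Sigma_\Delta$ and the fork of Lemma 6, with $F_0$ as initial pairs. If all pairs of $Q_1\cup Q_2$ have wires without premises, then $F_0+Q_1$ and $F_0+Q_2$ are solutions. The only candidate containing both violates $\Delta$. So there are at least two maximal solutions.

For hardness, let $\psi=C_1\wedge\dots\wedge C_n$ be a CNF formula. Create flags $c_1,\dots,c_n$ and a chain with guard $c_n$. Call its entry $g$, add the wire $\rhd\,g$, and put $c_0=g$.

For each variable $v$, take a copy of the fork, with a wire $g\rhd p$ for each $p\in Q_1\cup Q_2$. Add a flag $v$, derived from $g$ and all pairs of $Q_1$ through a sequence of auxiliary flags that starts from $g$. Derive a flag $\bar v$ from $g$ and $Q_2$ in the same way. Finally, add a wire $c_{j-1},\ell\rhd c_j$ for each literal $\ell$ of $C_j$.

The initial pairs generate a solution $S_0$. Every further merge depends on $g$, so every solution without $g$ is contained in $S_0$.

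A solution with $g$ contains the guard $c_n$, and hence a literal flag of each clause. It cannot contain both $v$ and $\bar v$, since their fork would then be exactly in state $F_0+(Q_1\cup Q_2)$. So $\psi$ is satisfiable.

Conversely, given a satisfying assignment, start from $S_0$ and merge $g$, the chosen side of each fork, the corresponding auxiliary and literal flags, and all $c_j$. Then complete the chain. The result is a solution strictly containing $S_0$.

Thus, under each maximization criterion, $S_0$ is optimal if and only if $\psi$ is unsatisfiable. ∎

**Proof of Proposition 1.** Add to $\Sigma_\Delta$ one relation and one hard rule implementing wires from two flags to a pair of the type of $p_1$. In the preceding reduction, drop the forks and use the soft wires $g\rhd v$ and $g\rhd\bar v$. For each variable, add a hard wire $v,\bar v\rhd p_1$ into a fresh copy of $H$ that has initial pairs $P_0$ and no other wires. Merging both literal flags forces that copy into the violating state $P_1$. The rest of the argument is unchanged. ∎

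**Proof of Theorem 4.** The FD is anchored, so both upper bounds in P follow from Theorem 1.

For the lower bound, keep only the soft wire rules of Lemma 3. These need only that each cell named in a wire has a value unique in its column. Add the rule
$$\mathit{Alias}(a,n,a',n')\wedge\mathit{Author}(x_t,a,n)\wedge\mathit{Author}(y_t,a',n')\dashrightarrow\mathsf{EqV}(\langle x_t,\mathit{name}\rangle,\langle y_t,\mathit{name}\rangle).$$
For $H$, take two authors with distinct identifiers and fresh names. Let $P_0=\bot$, let $p_1$ pair the identifiers, and let $p_2$ pair the name cells.

The fork follows the "J. Lee" example of Xiang et al. It has the authors
$$(a_1,\text{Joy}),\quad(a_2,\text{J.}),\quad(a_3,\text{Jake}),\quad(d,\text{Joy}),\quad(d',\text{Jake})$$
and the facts $\mathit{Alias}(a_2,\text{J.},d,\text{Joy})$ and $\mathit{Alias}(a_2,\text{J.},d',\text{Jake})$. Let $F_0$ merge the name cells of $a_2$, $d$ and $d'$, as the alias rule permits. Let $Q_1=\{(a_1,a_2)\}$ and $Q_2=\{(a_2,a_3)\}$. Then $F_0$, $F_0+Q_1$ and $F_0+Q_2$ satisfy the FD.

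Carry out the reduction of Theorem 2 with these gadgets, and let $S_0$ be generated by the copies of $F_0$. The objects $d,d'$ are never merged, so the tuples of $a_1,a_3$ never match the second $\mathit{Author}$ atom of the alias rule. To match the first, their cells would have to contain "J." already. Hence these two cells are never merged, and every candidate containing $Q_1\cup Q_2$ violates the FD.

The alias rule therefore proposes only pairs of $S_0$, so solutions without $g$ are still contained in $S_0$. The rest of the argument is unchanged. ∎

### A.4 Lower Bounds for Minimization

A *circuit* consists of a set of nodes and of wires between nodes, each wire having at most two premises. Some nodes $f$ are *guarded* by an unguarded node $\gamma(f)$. Guarded nodes are never premises.

A set $I$ of nodes *enables* $f$ if it contains the premises of some wire concluding $f$. A *run* is a set that can be built from $\emptyset$ by adding enabled nodes and that contains the guard of each of its guarded nodes. Let $\mathrm{miss}(I)$ be the set of enabled nodes outside $I$. A *trap* is a node whose guard is the conclusion of no wire. No run contains a trap.

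**Lemma 7.** *Fix $\Sigma_1$, or $\Sigma_\Delta$ with $\Delta\neq\emptyset$. A circuit can be translated in polynomial time into a database, with a pair for each node, whose solutions correspond bijectively to runs. The solution of a run is computable in polynomial time and contains the pair of a node exactly when the run contains that node. Comparing solutions by* abs *or* viol *amounts to comparing runs by* miss*, both for inclusion and for cardinality.*

*Proof.* For $\Sigma_\Delta$, represent an unguarded node by a flag. Represent a guarded node $f$ by the entry of its own chain, whose guard is the flag of $\gamma(f)$. Copy the wires.

By the properties of chains, each solution determines a run and is determined by it. Each run is realized by merging the initial pairs, then its nodes, and then completing the chains that were entered. The absent pairs are exactly those of the missed nodes. Each is active for exactly one rule, because all wires concluding it have the same triple of types.

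For $\Sigma_1$, take objects $f,f'$ for each node $f$, and one further object $\top=\top'$. Use $\top$ for omitted premises, and put $\gamma(f)=\top$ for unguarded $f$. For each wire $w=(a,b\rhd f)$, add
$$\mathit{Gate}(f,a,b,w,\gamma(f)),\qquad\mathit{Gate}(f',a',b',w,\gamma(f)').$$
For each object $o$ not yet in column $\mathit{id}$, add $\mathit{Gate}(o,\top,\top,w_o,\top)$ with a fresh tag $w_o$.

Because of the tags, only twins can merge. They can do so exactly when their node is enabled. The FD says that merging $f,f'$ requires merging $\gamma(f),\gamma(f)'$. Each missed node contributes the two absent pairs $(f,f')$ and $(f',f)$, and there is only one rule. ∎

**Proof of Theorem 3.**

**Upper bounds.** A pair is not certain if and only if there is no solution or some optimal solution omits it. This is a $\Sigma_2^p$ condition. Under the cardinality criteria, costs are polynomially bounded. Binary search finds the optimum with logarithmically many NP queries, and one more query decides certainty.

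By Lemma 7, it suffices to prove the lower bounds for runs.

**Lower bounds for minAS and minVS.** Consider $\forall X\exists Y\,\psi$, with $\psi=C_1\wedge\dots\wedge C_n$ in CNF and $Y\ne\emptyset$. The circuit has:

- a node for each literal, with a wire without premises;
- a trap $z_v$ for each variable $v$, with the wire $v,\bar v\rhd z_v$;
- nodes $g$, $h$ and $c_0$, each with a wire from every $Y$-literal;
- nodes $c_1,\dots,c_n$, with wires $c_{j-1},\ell\rhd c_j$ for $\ell\in C_j$.

Node $g$ is guarded by $c_n$. We identify an assignment with its set of true literals, and we call a run *optimal* if its set of missed nodes is minimal under inclusion.

*(i) If $\alpha$ assigns $X$ and $\psi(\alpha,\cdot)$ is unsatisfiable, the run $\alpha$ is optimal.*

The set $\mathrm{miss}(\alpha)$ consists of the literals outside $\alpha$. Suppose that $J\ne\alpha$ is a run with $\mathrm{miss}(J)\subseteq\mathrm{miss}(\alpha)$. Literals are always enabled, so $J\supseteq\alpha$. No trap is missed, so $J$ contains no complementary literals. As $J\neq\alpha$, it must contain a $Y$-literal. Then $g$ is enabled and not missed, so $g\in J$, and hence $c_n\in J$. The literals of $J$ thus extend $\alpha$ consistently and satisfy every clause, a contradiction.

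*(ii) Let $I$ be a run without $Y$-literals. Let $\alpha$ be an assignment to $X$ that follows $I$ on each variable with exactly one literal in $I$. If $\psi(\alpha,\beta)$ holds for some $\beta$, then $I$ is not optimal.*

The run $I$ consists of $X$-literals. The set
$$J=I\cup\alpha\cup\beta\cup\{g,h,c_0,\dots,c_n\}$$
is a run. It misses the same traps as $I$, a strict subset of the literals missed by $I$, and nothing else.

For $X=\emptyset$, (i) and (ii) show that the empty run is optimal if and only if $\psi$ is unsatisfiable. So recognition is coNP-hard.

If $\forall X\exists Y\,\psi$ is false, (i) gives an optimal run without $h$. If it is true, (ii) shows that every optimal run contains a $Y$-literal. Such a run also contains $h$, since otherwise adding $h$ would remove a missed node and enable nothing new. So $h$ is certain if and only if the formula is true, which gives $\Pi_2^p$-hardness.

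**Lower bounds for minAC and minVC.** Given a graph with vertex set $N$, take a node for each vertex, with a wire without premises. For each edge $uv$, take two traps, each with a wire from $u,v$. The runs are the subsets $I\subseteq N$, and
$$|\mathrm{miss}(I)|=|N\setminus I|+2e(I),$$
where $e(I)$ counts the edges inside $I$. Removing an endpoint of such an edge lowers this cost. The optimal runs are therefore the maximum independent sets.

Deciding whether a given independent set is maximum is coNP-hard. To see this, join $k$ new, mutually nonadjacent vertices to all vertices of a graph. They form a maximum independent set exactly when the original graph has no independent set of size $k+1$.

Finally, a vertex is certain if and only if it belongs to no minimum vertex cover. Deciding whether a given vertex belongs to some minimum vertex cover is $\Theta_2^p$-complete (Hemaspaandra, Spakowski, and Vogel 2005), and $\Theta_2^p$ is closed under complement. ∎
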